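# THE DEPTH–WIDTH TRADE-OFF FOR OPTIMAL COMMUNITY DETECTION WITH GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many layers a ReLU graph neural network (GNN) with global pooling needs in order to attain the minimax misclassification rate in the stochastic block model. Consider $n$ nodes, logarithmic degrees and one-hop aggregation. At width $n^{\alpha}$ with $0<\alpha<1$, depth $(1-\alpha+o(1))\log n/\log\log n$ suffices. With any smaller leading constant, no network beats random guessing, whatever its real weights. For every $\alpha>1$, depth $O(\log\log n)$ suffices. The previous guarantee was depth $O((\log n)^3/(\log\log n)^2)$ with a superpolynomial width bound. We also show that $(\log n)^3$ training graphs are enough for empirical risk minimization to attain the minimax rate on new graphs.

## 1 INTRODUCTION

The statistical limits of community detection in the stochastic block model (SBM) are well understood. Zhang & Zhou (2016) found the minimax misclassification rate, and Gao et al. (2017) attained it by spectral clustering followed by local refinement. The manuscript *Optimal Community Detection with Graphical Neural Networks*, cited below as [S], carries this procedure over to the GNN architecture of Chen et al. (2019), augmented with global pooling. Its main result, Theorems 1–3, gives the minimax rate at depth $O((\log n)^3/(\log\log n)^2)$ for logarithmic degrees. The width bound that results from its Lemma 7 and equation (19) is superpolynomial.

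Iteration counts for classical algorithms suggest that fewer layers should do. Wang et al. (2020) recover two equal communities exactly with $O(\log n/\log\log n)$ orthogonal and projected power iterations, although these iterations are not ReLU layers. In the other direction, Kanade et al. (2016) show that local algorithms of radius $o(\log n)$ fail at bounded average degree. Baranwal (2026) studies the value of depth when informative node features are available. Locality arguments do not settle the question for the architecture of [S], because one pooling layer makes every output depend on the whole graph.

The roles of width and pooling have been studied for other tasks. Loukas (2020) proves worst-case depth–width bounds for message passing, and Marcoccia (2026) studies the finite-precision bottleneck of a virtual node. Cai et al. (2023) show that a virtual node can approximate linear attention. Sanford et al. (2024) obtain logarithmic-depth transformers from parallel algorithms. To our knowledge, no earlier work determines the depth needed for community detection as a function of width.

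We answer this question. For $p=a\log n/n$ and $q=b\log n/n$, with constants $a>b>0$, the minimax rate is attained at the following sizes.

| Result | Width | Depth |
|---|---|---|
| [S] | superpolynomial bound | $O((\log n)^3/(\log\log n)^2)$ |
| Corollary 5 | $n^{\alpha+o(1)}\to\infty$, $0\le\alpha<1$ | $(1-\alpha+o(1))\log n/\log\log n$, sharp for one-hop layers |
| Theorem 3 | $n$ | $O(\sqrt{\log n/\log\log n})$ |
| Theorem 3 | $n^{1+\delta}$ | $O(\log\log n)$ |

The sharp constant creates difficulties on both sides. The construction can afford only one layer per multiplication by the adjacency matrix. Orthogonalization, clustering and refinement must therefore all fit in a lower-order number of layers. The lower bound cannot count bits, since the pooled messages are real numbers of unlimited precision. We instead group the possible messages into few classes, on each of which the network rarely changes its behavior.

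**Contributions.**

- We construct minimax-optimal GNNs at every diverging width (Theorem 3). The construction does not need the condition $n(p-q)\gg\sqrt{\log n}$ of [S].
- We prove a depth lower bound that allows global pooling, arbitrary real weights and arbitrary graph-independent input features (Theorem 4).
- We obtain the minimax rate out of sample from polylogarithmically many training graphs (Theorem 6).

**Notations.** The identity and all-ones matrices are $I_n$ and $J_n$. For $S\subseteq[n]$, let $\mathbf 1_S$ be its indicator vector and $D_S=\mathrm{diag}(\mathbf 1_S)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $s_j(\cdot)$ is the $j$th largest singular value. We put $\log_+x=\max(\log x,0)$. Constants $c,C>0$ and implied constants depend only on parameters held fixed as $n\to\infty$. "W.h.p." means with probability $1-o(1)$, uniformly over the admissible labels.

## 2 MODEL AND ALGORITHM

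### 2.1 THE SBM SETUP

Fix $K\ge2$. The labels $\sigma\in[K]^n$ have one-hot matrix $Z$ and community sizes $n_1,\dots,n_K$. Put $Z_S=D_SZ$. Edges are independent, with probability $p$ within communities and $q\in(0,p)$ between them. Let $A$ be the adjacency matrix. The loss is
$$\ell_0(\sigma,\hat\sigma)=\min_{\pi}\frac1n\sum_i 1\{\hat\sigma_i\ne\pi(\sigma_i)\},$$
where $\pi$ ranges over permutations of $[K]$. Write
$$d=np,\qquad I=-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big).$$

### 2.2 THE GNN FRAMEWORK

Fix $h\ge0$ and let $\mathcal F_h=\{I_n,J_n,D,A,A_1,\dots,A_h\}$. Here $D$ is the degree matrix and $A_j=\min(1,A^{2^j})$ entrywise. The case $h=0$ is one-hop aggregation with global pooling. A layer is the map used in [S]:
$$\bar z^{(m+1)}=\sum_{O\in\mathcal F_h}Ox^{(m)}\theta_O^{(m)},\qquad x^{(m+1)}=\big[\rho(\bar z^{(m+1)}),\,\bar z^{(m+1)}\big],\tag{1}$$
where $\rho$ is the ReLU. The output is $x^{(M)}\theta^{\rm out}\in\mathbb R^{n\times K}$. The label $\hat\sigma_i$ is the position of the largest entry in row $i$, with ties going to the smallest index.

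Let $\mathcal G_h(M,w)$ be the class of networks with at most $M$ layers, each having at most $w$ columns. Weights are arbitrary real numbers. The input $x^{(0)}$ may be random but is independent of $(\sigma,A)$. Our constructions use at most $w$ input columns and lie in $\mathcal G_0(M,w)$, hence in every $\mathcal G_h(M,w)$.

### 2.3 A TWO-STAGE GNN SCHEME

Both stages below run inside one network. Holding out nodes and aligning the resulting labelings follows Mossel et al. (2016) and Gao et al. (2017). The number of folds $F$ and the penalty $\lambda$ are specified in Appendix D.

> **Algorithm 1.** The input assigns each node independently and uniformly to one of $F$ folds. Let $S_b$ be the complement of fold $b$.
>
> 1. For all $b$ in parallel, use the subgraph on $S_b$ to compute a well-conditioned approximate basis of $\mathrm{col}(Z_{S_b})$. Round it to $\hat Z_b\in\{0,1\}^{n\times K}$.
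> 2. Align the columns of each $\hat Z_b$ with those of $\hat Z_1$. For a node $i$ in fold $b$, output row $i$ of $(A-\lambda J_n)\hat Z_b$.

## 3 THEORETICAL RESULTS

The following assumptions are in force everywhere except in Theorem 4.

**Assumption 1.** $n/(\beta K)\le n_k\le\beta n/K$ for all $k$, with $\beta>1$ fixed.

**Assumption 2.** $nI\to\infty$, and $p\le p_0$ for a fixed $p_0<1$.

With $f=\sqrt{p(1-q)}$ and $g=\sqrt{q(1-p)}$, we have
$$e^{-I}=1-(f-g)^2,\qquad f^2-g^2=p-q.\tag{2}$$
Hence $I\asymp(p-q)^2/p$, $nI=O(d)$ and $d\to\infty$.

Let $\tilde n=n/2$ for $K=2$ and $\tilde n=n/(\beta K)$ for $K\ge3$. The target rate is
$$\mathcal R_\epsilon=\exp\{-(1-\epsilon)\tilde nI\}.$$
This is the rate in [S]. Its exponent $\tilde nI$ is minimax by Zhang & Zhou (2016), whose lower bound takes $\beta<\sqrt{5/3}$. Our depth bounds involve
$$T=\frac{\log n}{\log(nI)},\qquad T_w=\frac{\log_+(n/w)}{\log(nI)}.$$
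For large $n$ we have $1/2\le T\le\log n$.

### 3.1 ERROR BOUND OF GNN APPROXIMATION TO THE COMMUNITY SUBSPACE

Let $S$ be a nonrandom set containing at least half of each community. The input consists of $\mathbf 1_n$, $\mathbf 1_S$ and independent standard Gaussian columns. For bound (4) it also includes $I_n$.

**Theorem 1.** *Let $w\to\infty$. There is a network in $\mathcal G_0(M,w)$, with weights independent of $\sigma$ and $S$, whose output $V$ satisfies w.h.p.*
$$c\le s_K(V)\le s_1(V)\le C,\qquad \mathrm{dist}(v,\mathrm{col}(Z_S))\le \frac{C\|v\|}{\sqrt{nI}}\quad\text{for all }v\in\mathrm{col}(V).$$
*Its depth satisfies*
$$M\le(1+o(1))\,T_w+O(\sqrt T).\tag{3}$$
*If $w\ge n^{1+\delta}$ for a fixed $\delta>0$ and $\log d=O(\log(nI))$, one can instead take*
$$M=O(\log(2+T)).\tag{4}$$

**Remark 1.** The depth bound (9) of [S] has order at least $T^2\log n$. Bound (3) is $O(T)$ however slowly $w$ diverges.

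### 3.2 THE MISCLASSIFICATION RATES

**Theorem 2.** *With $O(1)$ further layers of constant width, the network of Theorem 1 produces a matrix $\hat Z$ with the following properties w.h.p. It has entries in $\{0,1\}$, vanishes outside $S$, and differs from $Z_S\Pi$ in an $O(1/(nI))$ fraction of rows, for some permutation matrix $\Pi$.*

The next two theorems are our main results.

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and let $w\to\infty$. There are an input distribution and a network in $\mathcal G_0(M,w)$, depending only on $(n,p,q,w)$ and the fixed constants, such that*
$$\sup_{\sigma}\ \mathbb P\big(\ell_0(\sigma,\hat\sigma)>\mathcal R_\epsilon\big)\to0.$$
*The supremum is over labels satisfying Assumption 1. The depth satisfies (3). Under the additional conditions of Theorem 1 it can be taken to satisfy (4).*

**Theorem 4.** *Let the labels be i.i.d. uniform on $[K]$, and let $d\ge1$. Let $x^{(0)}$ be any input independent of $(\sigma,A)$, with any number of columns. If*
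$$wM^2(2d)^{2^hM}(\log n)^2=o(n),\tag{5}$$
*then for every fixed $\delta>0$,*
$$\sup_{\theta\in\mathcal G_h(M,w)}\mathbb P\big(\ell_0(\sigma,\hat\sigma)\le1-1/K-\delta\big)\to0.$$

Together they locate an abrupt transition from random guessing to the minimax rate.

**Corollary 5.** *Suppose $d=n^{o(1)}$ and $\log(nI)\sim\log d$. The latter holds whenever $q/p$ is bounded away from one. Let $w=n^{\alpha+o(1)}\to\infty$ and $h=0$.*

1. *If $0\le\alpha<1$, depth $(1-\alpha+o(1))\log n/\log d$ attains $\mathcal R_\epsilon$ w.h.p. For fixed $\delta>0$, every sequence of networks of depth at most $(1-\alpha-\delta)\log n/\log d$ has $\ell_0\to1-1/K$ in probability under i.i.d. uniform labels.*
2. *If $\alpha>1$, depth $O(\log\log n)$ attains $\mathcal R_\epsilon$ w.h.p.*

*Proof.* The upper bounds follow from Theorem 3. At the smaller depth in part 1, the left side of (5) is at most $n^{1-\delta+o(1)}$, so Theorem 4 applies. Averaging over $\pi$ shows that $\ell_0\le1-1/K$ always. ∎

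**Remark 2.** Uniform labels satisfy Assumption 1 w.h.p., so the lower bound also holds in the worst case over admissible labels. It covers networks trained on independent graphs. By Lemma 7, it also covers two-stage schemes that pass hard labels between networks. For $h\ge1$, the two bounds in part 1 differ by the factor $2^h$.

### 3.3 GENERALIZATION BOUNDS

Draw $m$ independent training triples $(\sigma,A,x^{(0)})$. The labels follow any prior supported on Assumption 1, and the inputs are those of Theorem 3. Let $\mathcal L(\theta)$ be the probability that $\ell_0>\mathcal R_\epsilon$ on a fresh triple. Let $\hat{\mathcal L}(\theta)$ be the fraction of training triples on which this happens.

**Theorem 6.** *Let $\theta^*\in\mathcal G_h(M,w)$ be the network of Theorem 3, and suppose $m\gg w^2M^2\log(mnwM)$. Every trained $\hat\theta\in\mathcal G_h(M,w)$ with $\hat{\mathcal L}(\hat\theta)\le\hat{\mathcal L}(\theta^*)+o(1)$ satisfies $\mathcal L(\hat\theta)\to0$ in probability. For $w=\lceil\sqrt{\log(nI)}\rceil$ and $M=O(T)$, it suffices that $m\ge(\log n)^3$.*

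**Remark 3.** Theorem 5 of [S] uses more than $e^{2\tilde nI}$ graphs to obtain the minimax rate in sample. Its Theorem 6 uses more than $n(\log n)^4$ graphs and gives a polynomial rate out of sample. Those theorems bound average losses, whereas ours holds in probability. Since $\ell_0\le(\text{cross-entropy})/\log2$, our training condition holds whenever the average training cross-entropy is $o(\mathcal R_\epsilon)$.

## 4 CONCLUSION

With global pooling and one-hop layers, the depth needed in the regime of Corollary 5 is $\log(n/w)/\log d$ to first order at widths $n^\alpha$, $\alpha<1$. At widths $n^{1+\delta}$, doubly logarithmic depth suffices.

We have not determined the leading constant for $h\ge1$, or for weak signals where $\log(nI)$ and $\log d$ are not asymptotically equal. We also do not know whether (4) is optimal. Our weights depend on $(n,p,q)$ and may be large. As in [S], the convergence of gradient-based training is not addressed.

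## REFERENCES

- [S] *Optimal community detection with graphical neural networks.* Anonymous manuscript.
- B. Awerbuch, R. Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- A. R. Baranwal (2026). The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676.
- P. Bartlett, V. Maiorov, R. Meir (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation.*
- M. Braverman, G. Kol, S. Moran, R. Saxena (2019). Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.
- C. Cai, T. S. Hy, R. Yu, Y. Wang (2023). On the connection between MPNN and graph transformer. *ICML.*
- Z. Chen, L. Li, J. Bruna (2019). Supervised community detection with line graph neural networks. *ICLR.*
- C. Gao, Z. Ma, A. Zhang, H. Zhou (2017). Achieving optimal misclassification proportion in stochastic block models. *JMLR.*
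- D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan (2015). A tail bound for read-$k$ families of functions. *Random Struct. Algorithms.*
- N. Haghtalab, T. Roughgarden, A. Shetty (2020). Smoothed analysis of online and differentially private learning. *NeurIPS.*
- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review.*
- V. Kanade, E. Mossel, T. Schramm (2016). Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory.*
- C. Le, E. Levina, R. Vershynin (2017). Concentration and regularization of random graphs. *Random Struct. Algorithms.*
- A. Loukas (2020). What graph neural networks cannot learn: depth vs width. *ICLR.*
- F. Marcoccia (2026). Escaping oversquashing: addressable and support-aware global memory for message passing networks. arXiv:2608.02709.
- E. Mossel, J. Neeman, A. Sly (2016). Consistency thresholds for the planted bisection model. *Electron. J. Probab.*
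- C. Sanford, D. Hsu, M. Telgarsky (2024). Transformers, parallel computation, and logarithmic depth. *ICML.*
- P. Wang, Z. Zhou, A. M.-C. So (2020). Non-convex exact community recovery in stochastic block model. arXiv:2006.15843.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS.*
- A. Zhang, H. Zhou (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.*

## A BASIC OPERATIONS WITH GNNS

The linear half of (1) copies columns forward, including $\mathbf 1_n$. An *idealized network* has two more kinds of unit: a threshold $1\{z>0\}$ and a gate $bz$. Here $z$ is a pre-activation and $b$ is a stored $\{0,1\}$-valued feature of the same node.

**Lemma 7.** *Fix $n$ and an input distribution that includes $\mathbf 1_n$. An idealized network of depth $M$ and width $w$ can be replaced by a GNN of depth $M$ and width $4w$. Outside a set of inputs of probability at most $1/n$, the two agree on all graphs.*

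*Proof.* If $|z|\le\Gamma$ and $z\notin(0,1/\Gamma)$, then
$$1\{z>0\}=\rho(\Gamma z)-\rho(\Gamma z-1),\qquad bz=\rho(z-\Gamma(1-b))-\rho(-z-\Gamma(1-b)).$$
The subtractions are absorbed into the next weights. For a fixed input, only finitely many pre-activations occur over all graphs, so all of them meet these conditions once $\Gamma$ is large. By continuity of probability, some finite $\Gamma$ works with probability at least $1-1/n$. ∎

There are finitely many sets $S$, so one $\Gamma$ serves them all. Dividing $w$ by a constant does not affect (3) or (4). We therefore work with idealized networks in Appendices B–D and convert them at the end. They can perform the following operations.

**(O1) Pooling.** The product $J_nv$ gives every node the number $\sum_iv_i$. So $\|v\|_1$ is available after $O(1)$ layers. So is the number of rows that satisfy a fixed Boolean combination of linear inequalities.

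**(O2) Selection.** Let $V_1,\dots,V_N$ be $n\times K$ matrices, with binary flags $b_1,\dots,b_N$ known to all nodes. The first flagged matrix is $\sum_j1\{b_j-\sum_{l<j}b_l>0\}V_j$. This takes depth $O(1)$ and width $O(N)$.

**(O3) Digit extraction** (cf. Bartlett et al., 1998). Let $W\ge2$ be a power of two and $y\in[0,1)$. Every function of $\lfloor Wy\rfloor$ is an affine combination of the indicators $1\{Wy\ge l\}$, $1\le l<W$. These give $\log_2W$ binary digits of $y$ and the remainder $Wy-\lfloor Wy\rfloor$. Repeating gives $b$ digits in depth $O(1+b/\log W)$ and width $O(W+b)$.

**(O4) Products.** Suppose each entry of $\tilde Y\in\mathbb R^{n\times r}$ is a fixed affine combination of $b$ bits stored at its row's node. Gating $v_i$ by these bits gives all products $\tilde Y_{ij}v_i$, and pooling gives $\tilde Y^\top v$. Gating again and summing gives $\tilde Y\tilde Y^\top v$. This takes depth $O(1)$ and width $O(rb)$. It is an exact form of linear attention through a virtual node (Cai et al., 2023).

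## B PROOF OF THEOREM 1

Put $c_0=1/(2\beta K)$ and $\mathcal V=\mathrm{col}(Z_S)$. Each community has at least $c_0n$ nodes in $S$. Call a subspace *$\gamma$-aligned* if each of its vectors $v$ satisfies $\mathrm{dist}(v,\mathcal V)\le\gamma\|v\|$. A matrix is $\gamma$-aligned if its column space is.

**Lemma 8.** *Let $Y_1$ have rank $K$ and be $\gamma$-aligned. Let $\|E\|\le\gamma's_K(Y_1)$ with $\gamma'\le1/2$. Then the span of the top $K$ left singular vectors of $Y_1+E$ is $(2\gamma+2\gamma')$-aligned.*

*Proof.* A vector in this span is $v=(Y_1+E)u$ with $\|u\|\le2\|v\|/s_K(Y_1)$. Thus $\|Eu\|\le2\gamma'\|v\|$ and $\|Y_1u\|\le2\|v\|$. Finally, $\mathrm{dist}(v,\mathcal V)\le\gamma\|Y_1u\|+\|Eu\|$. ∎

**The trimmed operator.** Let $U$ consist of the nodes of $S$ that have at most $2d$ neighbors in $S$, and put $\bar A=D_UAD_U$. Chernoff's bound gives $\mathbb E|S\setminus U|\le ne^{-d/3}$. Hence $|S\setminus U|\le10/p$ w.h.p.

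We use the following case of Le et al. (2017, Theorem 2.1). Take a graph on $N$ nodes with independent edges and largest edge probability $p$. With probability at least $1-1/N$, deleting the edges at any set of at most $10/p$ nodes leaves an adjacency matrix within spectral distance $C(\sqrt{Np}+\sqrt{d'})$ of the original expectation. Here $d'$ is the remaining maximum degree.

For $\kappa\in\{q,0\}$ define
$$B=\frac{D_U(A-\kappa J_n)D_U}{n(p-q)},\qquad B_0=\frac{Z_SZ_S^\top}{n}+\frac{q-\kappa}{n(p-q)}\mathbf 1_S\mathbf 1_S^\top,\qquad\Lambda=\frac{p-\kappa}{p-q}.$$
Applying the cited result on $S$ gives, w.h.p.,
$$n(p-q)\|B-B_0\|\le C\sqrt d+p+2p\sqrt{n|S\setminus U|}=O(\sqrt d).$$
Put $a=c_0/2$. Then $\|B-B_0\|\le\eta a$, where $\eta=C_1/\sqrt{nI}$ for a constant $C_1\ge1$.

The matrix $B_0$ has range $\mathcal V$ and nonzero eigenvalues in $[c_0,\Lambda]$. By Weyl's inequality, $B$ has $K$ eigenvalues in $[a,2\Lambda]$ and all others in $[-\eta a,\eta a]$. Its leading eigenspace is $\eta$-aligned. Indeed, each $v$ in that space equals $Bu$ with $\|u\|\le\|v\|/a$, and $B_0u\in\mathcal V$.

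The vector $\mathbf 1_U$ takes $O(1)$ layers to compute. After that, multiplying a matrix supported on $U$ by $B$ takes **one** gated layer.

**Unnormalized block iteration.** We use a Gaussian starting block, as in randomized subspace iteration (Halko et al., 2011). Put $\omega=\min(w,nI)^{1/8}\to\infty$.

**Lemma 9.** *Let a symmetric matrix $B'$ have $K$ eigenvalues in $[a',b']$, with $a'>0$, and all others in $[-\eta'a',\eta'a']$, with $\eta'<1$. Let $X$ be an independent $n\times r$ standard Gaussian matrix, where $K\le r\le n$. W.h.p., $r^{-1/2}(B')^tX=Y_1+Y_2$, where $\mathrm{col}(Y_1)$ is the leading eigenspace and*
$$(a')^t/\omega\le s_K(Y_1)\le s_1(Y_1)\le\omega(b')^t,\qquad\|Y_2\|\le3\omega(\eta')^t\sqrt{n/r}\;s_K(Y_1).$$

*Proof.* Let $U_1$ be an orthonormal basis of the leading eigenspace. Then $U_1^\top X$ is a $K\times r$ standard Gaussian matrix. The singular values of $r^{-1/2}U_1^\top X$ are almost surely positive for each $r$, and they tend to one in probability as $r\to\infty$. Their logarithms are therefore tight over $r\ge K$, so they lie in $[1/\omega,\omega]$ w.h.p. Also $\|X\|\le3\sqrt n$ w.h.p. Take $Y_1$ and $Y_2$ to be the projections of $r^{-1/2}(B')^tX$ onto $\mathrm{col}(U_1)$ and its orthogonal complement. ∎

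Define
$$t(r,j)=\Big\lceil\frac{\log(n/r)}{2\log(1/\eta)}\Big\rceil+j+2,$$
and note that $2\log(1/\eta)\sim\log(nI)$. Since $3\omega\eta\to0$, Lemma 9 applied to $B$ gives
$$\|Y_2\|\le\eta^{j+1}s_K(Y_1)\quad\text{for }t\ge t(r,j).\tag{6}$$

In each of three cases we now construct an $O(\eta)$-aligned matrix $V_0\in\mathbb R^{n\times K}$. Its singular values will lie in $[e^{-H},e^H]$ for a deterministic $H$. The last step will make it well conditioned in $O(1+H/\log w)$ layers.

Let $W$ be the least power of two that is at least $(nI)^{\sqrt T}$. Then
$$\log W\asymp\sqrt T\log(nI)=\frac{\log n}{\sqrt T},$$
and $W\ge\log n$ for large $n$.

**Case 1: $w<W^2$.** Take $\kappa=q$, $r=K$, $t=t(K,0)$ and $V_0=K^{-1/2}B^tX$. Here $\Lambda=1$. Alignment follows from (6) and Lemma 8. Since $T\le T_w+O(\sqrt T)$, the depth $t+O(1)$ satisfies (3). We may take $H=O(t+\log\omega)$, so $H/\log w=o(t)+O(1)$.

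**Case 2: $w\ge W^2$.** We first amplify the spectral gap with a wide block and then iterate with that block. Take
$$\kappa=q,\qquad r=\min\{n,\lfloor w/(C_2W)\rfloor\},\qquad j=\lceil\sqrt T\rceil,\qquad t=t(r,j),$$
with $C_2$ a large constant. Then $t\le(1+o(1))T_w+O(\sqrt T)$. Compute $Y=r^{-1/2}B^tX=Y_1+Y_2$.

Both $t$ and $j$ are $O(T)$. Hence $\|Y\|\le n^C$ and $\eta^{j+1}a^t/\omega\ge n^{-C}$. Rescale the entries of $Y$ into $[0,1)$, keep $O(\log n)$ binary digits, and undo the rescaling. This gives $\tilde Y$ with
$$\|\tilde Y-Y_1\|\le2\eta^{j+1}s_K(Y_1).$$
By (O3) it takes depth $O(\sqrt T)$ and width $O(rW)$, which is at most $w$ when $C_2$ is large.

Put $\tilde B=\tilde Y\tilde Y^\top$. It has $K$ eigenvalues in $[s_K(Y_1)^2/4,\ 4s_1(Y_1)^2]$. All others lie in $[0,\ \eta^{2j}s_K(Y_1)^2/4]$. By Lemma 8 its leading eigenspace is $O(\eta)$-aligned. With a fresh $n\times K$ Gaussian matrix $X'$, set
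$$V_0=K^{-1/2}\tilde B^{t'}X',\qquad t'=\Big\lceil\frac{\log n}{j\log(1/\eta)}\Big\rceil=O(\sqrt T).$$
By (O4) this takes depth $O(\sqrt T)$ and width $O(rW)$.

Apply Lemma 9 with $\eta'=\eta^{2j}$. The relative size of the remainder is at most $3\omega n^{-3/2}\le\eta$, so $V_0$ is $O(\eta)$-aligned by Lemma 8. We may take $H=O(t'(t+\log\omega))$. Since $\log w\ge\sqrt T\log(nI)$, we again have $H/\log w=o(t)+O(1)$.

**Case 3: the conditions of (4).** We use the pointer doubling technique from parallel algorithms. Put $\Delta=\lfloor2d\rfloor$. If $\Delta>n^{\delta/2}$, then $T=O(1)$ and the previous cases suffice. Otherwise let $k$ be the largest power of two with $\Delta^k\le n^{\delta/2}$. Then $k\asymp\log n/\log d\asymp T$.

Starting from the input $I_n$, each node obtains its row of $\bar A$ in $O(1)$ layers. In $O(1)$ more layers it obtains its rows of the matrices
$$(Q_l)_{ij}=\bar A_{ij}\,1\Big\{\sum_{j'\le j}\bar A_{ij'}=l\Big\},\qquad 1\le l\le\Delta.$$
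These matrices sum to $\bar A$. Each is a *pointer matrix*, meaning a binary matrix with at most one 1 per row.

For a stored pointer matrix $Q$, the product $Qv$ takes depth $O(1)$ and width $O(n)$. To compute it, gate $v$ by the columns of $I_n$ and pool, so that every node holds $(v_1,\dots,v_n)$. Each node then gates these values by its row of $Q$ and sums.

A product of pointer matrices is a pointer matrix. It can be computed at the same cost, because
$$(QQ')_{ij}=1\{(Q(Q'\iota))_i=j\},\qquad\iota=(1,\dots,n)^\top.$$
So $\log_2k$ rounds of doubling produce all $\Delta^k$ products of $k$ of the $Q_l$, using width $O(n\Delta^k)=o(w)$. These products sum to $\bar A^k$, which can now be applied in $O(1)$ layers.

Take $\kappa=0$, so that $B$ is a scalar multiple of $\bar A$. Let $t$ be the least multiple of $k$ that is at least $t(K,0)$, and put $V_0=K^{-1/2}B^tX$ with $r=K$. Since $t/k=O(1)$, the depth satisfies (4). Alignment follows as in Case 1. Finally, $\Lambda=O(\sqrt{d/(nI)})\le d$. Thus $H=O(t\log d+\log\omega)=O(\log n)$, and $H/\log w=O(1)$.

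**Conditioning.** We increase a determinant greedily, as in the construction of barycentric spanners (Awerbuch & Kleinberg, 2008).

Every $v\in\mathcal V$ satisfies $\|v\|_1\ge\sqrt{c_0n}\,\|v\|$. By alignment, for large $n$,
$$\tfrac12\sqrt{c_0n}\,\|v\|\le\|v\|_1\le\sqrt n\,\|v\|\qquad\text{for }v\in\mathrm{col}(V_0).$$
Call an $n\times K$ matrix with columns in $\mathrm{col}(V_0)$ *feasible* if each column has $\ell_1$ norm at most $\sqrt n$. Then $\|V\|\le1$ implies feasibility, and feasibility implies $\|V\|\le L:=2\sqrt{K/c_0}$. Write $\mathrm{vol}(V)=\prod_{j\le K}s_j(V)$. The matrix $e^{-H}V_0$ is feasible and has volume at least $e^{-2KH}$.

Put $\tau=w^{1/(2K^2)}$. Fix a $1/(4L)$-net of $\{R\in\mathbb R^{K\times K}:\|R\|\le\tau\}$ with $O(\sqrt w)$ elements, ordered by decreasing $|\det R|$. One *round* replaces $V$ by the first feasible $VR$. By (O1) and (O2), a round takes depth $O(1)$ and width $O(\sqrt w)$.

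Let $V$ be feasible and of rank $K$, with singular values $s_j$ and right singular vectors forming the matrix $G$. Put
$$R^*=G\,\mathrm{diag}\big(\min\{\tau,1/(2s_j)\}\big).$$
Then $\|VR^*\|\le1/2$ and $s_K(R^*)\ge1/(2L)$. A net point $R$ within $1/(4L)$ of $R^*$ therefore has $\|VR\|\le1$ and $|\det R|\ge2^{-K}|\det R^*|$. So the volume after the round is at least
$$2^{-K}\prod_j\min\{\tau s_j,1/2\}\ \ge\ c_1\min\{1,\tau\,\mathrm{vol}(V)\},\qquad c_1=(4L)^{-K}.$$
For the inequality, note that each factor is at least $s_j/(2L)$. Moreover, either some factor equals $\tau s_j$ or all factors equal $1/2$.

For large $n$ we have $c_1\tau\ge\sqrt\tau$. After $O(1+H/\log w)$ rounds, the volume is therefore at least $c_1$, and all singular values lie in $[c_1L^{1-K},L]$. The column space is unchanged. The bounds on $H/\log w$ in the three cases now give (3) and (4). ∎

## C PROOF OF THEOREM 2

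Write $\sqrt n\,V=Z_S\Phi+E$, where $Z_S\Phi$ is the orthogonal projection onto $\mathcal V$. By Theorem 1, $\|E\|_F^2=O(\eta^2n)$. The singular values of $Z_S/\sqrt n$ lie in $[\sqrt{c_0},1]$, so both $\|\Phi\|$ and $\|\Phi^{-1}\|$ are $O(1)$.

Consequently, a fixed finite set $\mathcal N$ of $K\times K$ matrices always contains an $R$ for which $\Phi R$ is entrywise within $1/10$ of $I_K$. For every $R\in\mathcal N$, all but $O(\eta^2n)$ rows of $ER$ have sup norm at most $1/10$.

*Accept* $R\in\mathcal N$ if, for every $k$, at least $c_0n/2$ rows of $\sqrt n\,VR$ are within sup distance $1/5$ of the unit vector $e_k$. The matrix just described is accepted. The network selects the first accepted $R$ and outputs
$$\hat Z=D_S\,1\{\sqrt n\,VR>1/2\}.$$
By (O1) and (O2), this takes constant depth and width.

If $R$ is accepted, each $e_k$ is within $3/10$ of some row of $Z_S\Phi R$. That row is nonzero, so it is a row of $\Phi R$. Different values of $k$ require different rows. Hence $\Phi R$ is entrywise within $3/10$ of a permutation matrix $\Pi$. All but $O(\eta^2n)$ rows of $\sqrt n\,VR$ are then within $2/5$ of the corresponding rows of $Z_S\Pi$. Thresholding recovers those rows exactly. ∎

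In the idealized network, $\hat Z$ is a function of the input and the subgraph on $S$ alone.

## D PROOF OF THEOREM 3

**The penalty.** Recall $f$ and $g$ from (2). Put
$$c_\epsilon=\epsilon(1-p_0)/16,\qquad e^s=\min\{f/g,\,1/c_\epsilon\}.$$
Define $\lambda$ and $I_s$ by
$$e^{-s\lambda}(1-q+qe^s)=e^{s\lambda}(1-p+pe^{-s})=e^{-I_s/2}.\tag{7}$$
Multiplying the first two expressions gives $e^{-I_s}=1-\phi$, where $\phi=(1-e^{-s})(f^2-g^2e^s)$.

If $e^s=f/g$, then $\phi=(f-g)^2$. Otherwise $g<c_\epsilon f$, and $\phi\ge(1-c_\epsilon)^2f^2$. In both cases $\phi\ge(1-2c_\epsilon)(f-g)^2$. The function $-\log(1-x)$ is $(1-p_0)^{-1}$-Lipschitz on $[0,p_0]$, and $(f-g)^2\le\min(I,p_0)$. We obtain
$$I_s\ge(1-\epsilon/8)I,\qquad(p-q)(e^s-1)\le2f(f-g)\,\frac{1-g/f}{c_\epsilon}\le\frac{2I}{c_\epsilon}.\tag{8}$$

**The network.** Take $F=\lceil8/\epsilon\rceil$. W.h.p. every fold contains a $1/F+o(1)$ fraction of every community. Condition on such folds. Run the idealized network of Theorem 2 on all $S_b$ in parallel, each copy with width $\lfloor w/(2F)\rfloor$.

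Let $\mathcal E_b$ be the event that the conclusion of Theorem 2 holds for $S_b$. On this event the permutation matrix $\Pi_b$ is unique for large $n$. The event $\mathcal E=\bigcap_b\mathcal E_b$ holds w.h.p.

Gating and pooling compute the $K\times K$ matrices
$$P_b=1\{\hat Z_b^\top\hat Z_1>n/(4\beta K)\}.$$
On $\mathcal E$, the matrix $\hat Z_b^\top\hat Z_1$ is entrywise within $o(n)$ of $\Pi_b^\top Z_{S_b}^\top Z_{S_1}\Pi_1$. The matrix $Z_{S_b}^\top Z_{S_1}$ is diagonal, with $k$th entry at least $n_k/2$. Hence $P_b=\Pi_b^\top\Pi_1$.

On fold $b$ the network outputs $(A-\lambda J_n)\hat Z_bP_b$. These steps add $O(1)$ layers.

**The error.** Fix a node $i$ in fold $b$ with $\sigma_i=k$, and fix $l\ne k$. Condition on the input and on the subgraph on $S_b$, and suppose that $\mathcal E_b$ holds. The edges from $i$ to $S_b$ are still independent with their original probabilities. Put
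$$\xi_j=(\hat Z_b\Pi_b^\top)_{jl}-(\hat Z_b\Pi_b^\top)_{jk}\in\{-1,0,1\}.$$
Chernoff's bound gives
$$\mathbb P\Big(\sum_{j\in S_b}(A_{ij}-\lambda)\xi_j\ge0\Big)\le\prod_{j\in S_b}\mathbb E\,e^{s(A_{ij}-\lambda)\xi_j}.\tag{9}$$

By (7), a correct row from community $k$ or $l$ contributes the factor $e^{-I_s/2}$. There are at least $2(1-\epsilon/8-o(1))\tilde n$ such rows. Other correct rows contribute 1. An incorrect row contributes at most
$$\max\Big\{\frac{1-p+pe^s}{1-q+qe^s},\ \frac{1-q+qe^{-s}}{1-p+pe^{-s}}\Big\}\le1+(p-q)(e^s-1)\le e^{2I/c_\epsilon},$$
and there are $o(n)$ incorrect rows. By (8), the right side of (9) is at most $\exp\{-(1-\epsilon/4-o(1))\tilde nI\}$.

On $\mathcal E$, node $i$ is labeled correctly up to the common permutation $\Pi_1$ unless the event in (9) occurs for some $l$. Since $\mathcal E\subseteq\mathcal E_b$, Markov's inequality gives
$$\mathbb P(\ell_0>\mathcal R_\epsilon)\le\mathbb P(\mathcal E^c)+K\exp\{-(3\epsilon/4-o(1))\tilde nI\}\to0.$$
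Lemma 7 converts the construction to a ReLU network. ∎

## E PROOF OF THEOREM 4

We use two published results.

**Bracketing of halfspaces** (Braverman et al., 2019; stated for arbitrary measures in Haghtalab et al., 2020, Section 3.2). For any probability measure on $\mathbb R^N$ and any $\nu\in(0,1/2)$, there are at most $(N/\nu)^{CN}$ pairs of sets $H^-\subseteq H^+$ with the following properties. Each $H^+\setminus H^-$ has measure at most $\nu$, and every halfspace lies between the two sets of some pair.

**Read-$k$ concentration** (Gavinsky et al., 2015). Let $g_1,\dots,g_n$ be $\{0,1\}$-valued functions of independent variables. Suppose each variable is an argument of at most $k$ of the functions. Then
$$\mathbb P\Big(\sum_i(g_i-\mathbb Eg_i)\ge\delta n\Big)\le e^{-2\delta^2n/k}.$$

We need the first result in dual form.

**Lemma 10.** *Let $\psi$ be a random affine function on $\mathbb R^N$. There is a deterministic partition of $\mathbb R^N$ into at most $((N+1)/\nu)^{C(N+1)}$ cells with the following property. For each cell, $1\{\psi>0\}$ is constant on that cell with probability at least $1-\nu$.*

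*Proof.* Identify $\psi$ with its coefficient vector in $\mathbb R^{N+1}$. Each $u\in\mathbb R^N$ defines the halfspace $\{\psi:\psi(u)>0\}$. Group the points $u$ according to the first pair that brackets this halfspace. ∎

**A supergraph independent of the labels.** Draw $G^+\sim G(n,p)$ independently of $\sigma$, and attach independent uniform variables $U_{ij}\in[0,1]$ to the pairs $i<j$. Keep an edge $ij$ of $G^+$ if $\sigma_i=\sigma_j$ or $U_{ij}\le q/p$. The resulting graph has the SBM law.

Let $N_l$ be the number of nodes at distance $l$ from a given node in $G^+$. Given a breadth-first search up to level $l$, the variable $N_{l+1}$ is dominated by $\mathrm{Bin}(nN_l,p)$. If $N_l\le9(2d)^l\log n$, Chernoff's bound gives $N_{l+1}\le9(2d)^{l+1}\log n$ except with probability $n^{-3}$. Take a union bound over nodes and levels. With probability at least $1-1/n$, every ball of radius $2^hM$ in $G^+$ has size at most
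$$k=18(2d)^{2^hM}\log n.$$

Fix the weights, and condition on such a $G^+$ and on $x^{(0)}$. The variables $\zeta_i=(\sigma_i,(U_{ij})_{j>i})$ remain independent. Renaming the communities preserves their joint law and leaves $A$ unchanged. Hence each single label $\sigma_i$ is uniform and independent of $A$.

**Freezing the pooled messages.** In each layer of (1), replace $J_nx^{(m)}\theta_{J_n}^{(m)}$ by $\mathbf 1_nu^{(m)}$, where $u^{(m)}$ is a free row vector. Collect these vectors in $u\in\mathbb R^N$, with $N\le wM$. Denote the resulting labels by $\hat\sigma(A;u)$. The original network outputs $\hat\sigma(A;u(A))$, where $u(A)$ lists its actual pooled messages.

Apart from $J_n$, row $i$ of each operator is supported on the $G^+$-ball of radius $2^h$ about $i$. That row is also determined by the variables $\zeta_j$ in this ball. By induction over the layers, the *whole function* $u\mapsto\hat\sigma_i(A;u)$ is determined by the $\zeta_j$ within $G^+$-distance $2^hM$ of $i$.

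**Partitioning the messages.** We may assume $\delta<1$. We claim that $\mathbb R^N$ has a partition into $\exp\{O(wM^2\log n)\}$ cells such that each cell $\mathcal C$ satisfies
$$\mathbb P\big(\hat\sigma(A;\cdot)\text{ is constant on }\mathcal C\big)\ge1-\delta/2.\tag{10}$$

Put $\delta'=\delta/(2M+2)$ and $\nu=\delta'/(nwK^2)$. We refine the partition one layer at a time and maintain the following property. After $m$ layers, each cell has a set of *good* graphs of probability at least $1-m\delta'$. For a good graph, every entry of $x^{(m)}$ agrees on that cell with an affine function of $u$. The trivial partition has this property for $m=0$.

Fix a cell. For a good graph, the at most $nw$ pre-activations of the next layer agree on the cell with affine functions. Let $\psi$ be one of these functions chosen uniformly at random. Let $\psi=0$ if the graph is not good. Intersect the cell with the partition from Lemma 10.

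On each new cell, remove from the good set every graph for which one of these functions has a nonconstant positivity indicator. A union bound shows that this removes probability at most $nw\nu\le\delta'$. Since $\rho(z)=z\,1\{z>0\}$, the property holds for $m+1$.

After layer $M$, refine once more using the at most $nK^2$ ordered differences between scores of the same node. Their positivity indicators determine all labels, which proves (10). Condition (5) forces $w,M\le n$ for large $n$. Each of the $M+1$ refinements therefore multiplies the number of cells by at most $\exp\{O(wM\log n)\}$. This proves the claim.

**The union bound.** For a cell $\mathcal C$ and a permutation $\pi$, put
$$g_i=1\{\hat\sigma_i(A;u)=\pi(\sigma_i)\text{ for some }u\in\mathcal C\}.$$
By locality, each $\zeta_j$ is an argument of at most $k$ of the $g_i$. Fix $u_0\in\mathcal C$. By (10) and the independence of $\sigma_i$ from $A$,
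$$\mathbb Eg_i\le\mathbb P\big(\hat\sigma_i(A;u_0)=\pi(\sigma_i)\big)+\delta/2=1/K+\delta/2.$$

If $\ell_0\le1-1/K-\delta$, then $\sum_ig_i\ge(1/K+\delta)n$ for some $\pi$ and for the cell that contains $u(A)$. By read-$k$ concentration, the conditional probability of this event is at most
$$K!\,\exp\Big\{O(wM^2\log n)-\frac{\delta^2n}{2k}\Big\}.$$
By (5), this tends to zero uniformly in the weights, the input and the conditioned $G^+$. The excluded supergraphs add at most $1/n$. ∎

## F PROOF OF THEOREM 6

We use the counting method of Bartlett et al. (1998). After padding with zero columns and copying layers, the class is a single architecture with $P=O(w^2M)$ parameters. A standard consequence of Warren (1968) is that $N$ polynomials of degree at most $r$ in $P$ variables realize at most $(CrN)^P$ sign vectors in $\{-,0,+\}^N$.

Fix the $m$ training triples. Once all earlier activation signs are fixed, the at most $mnw$ pre-activations of a layer are polynomials of degree at most $M$ in the weights. Once all activation signs are fixed, the at most $mnK^2$ score differences are polynomials of degree at most $M+1$.

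Refine the parameter space through these $M+1$ stages. The class then realizes at most $\exp\{O(w^2M^2\log(mnwM))\}$ labelings of the training graphs, and so at most that many vectors of binary losses. Symmetrization and the maximal inequality for finitely many Rademacher averages give
$$\mathbb E\sup_{\theta}|\mathcal L(\theta)-\hat{\mathcal L}(\theta)|\le C\sqrt{\frac{w^2M^2\log(mnwM)}{m}}\to0.$$
By the training condition,
$$\mathcal L(\hat\theta)\le\mathcal L(\theta^*)+2\sup_\theta|\mathcal L(\theta)-\hat{\mathcal L}(\theta)|+o(1),$$
and $\mathcal L(\theta^*)\to0$ by Theorem 3.

For $w=\lceil\sqrt{\log(nI)}\rceil$ and $M=O(T)$, we have $w^2M^2=O((\log n)^2/\log(nI))=o((\log n)^2)$. So every $m\ge(\log n)^3$ meets the sample-size condition. ∎
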